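# Sharp Limits on the Computability of Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers often depend discontinuously on the data, and this limits what a digital computer can say about them. Lee, Boche and Kutyniok proved that a jump of size $\kappa$, together with a decidability hypothesis, rules out Banach–Mazur computable approximations with error below $\kappa/2$. We remove the decidability hypothesis, replace $\kappa/2$ by a Chebyshev radius, and extend the conclusion to every oracle that is not of PA degree. We then determine, for every semialgebraic problem and every oracle, the optimal error with which optimizers can be approximated. This error depends only on which of four classes contains the oracle. It is either zero or one of three geometric radii, each of which can be calculated exactly from the description of the problem. We also obtain the optimal constants for log-optimal portfolios and capacity-achieving input distributions.

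## 1 Introduction

A numerical solver reads finitely many digits of its input before it answers. If those digits are compatible with instances whose optimizers are far apart, some answers must be inaccurate. This observation underlies many non-computability theorems in optimization. It leaves open how large the unavoidable error is, and how much additional computational power would reduce it. We answer both questions for all problems described by polynomial equations and inequalities with algebraic coefficients.

### 1.1 Optimization Problems

Let $X\subset\mathbb R^n$ be a solution space and $Y\subset\mathbb R^m$ a parameter space. Each $y\in Y$ specifies a feasible set $X(y)\subset X$, over which an objective $F(\cdot,y)$ is minimized or maximized. We write $Opt(y)$ for the set of optimizers.

One may ask for a point near $Opt(y)$, or for a point near a prescribed optimizer $G(y)\in Opt(y)$. To cover both tasks, we work with nonempty target sets $S(y)\subset X$.

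### 1.2 Computability

A Banach–Mazur computable solver turns each computable sequence of instances into a computable sequence of answers. We weaken this requirement in two ways. The answers need not come from a single function on $Y$, and they may be computed with the help of an oracle $A\subset\mathbb N$. Let $\operatorname{err}(A)$ be the infimum of the errors attainable in this manner. A lower bound on $\operatorname{err}(A)$, for any $A$, applies in particular to Banach–Mazur and Borel–Turing computable solvers.

### 1.3 Previous Work

The main theorem of Lee, Boche and Kutyniok [1, Theorem 1] concerns an optimizer $G:Y\to X$, where $X$ and $Y$ consist of computable points. Its hypotheses include the following. A computable continuous path $\gamma$ runs in a set $Y_1$ before a time $t_0$ and in a disjoint set $Y_2$ afterwards, $\gamma(t_0)=y_*\in Y$, and
$$\operatorname{dist}(G(Y_1),G(Y_2))=\kappa>0.\tag{1}$$
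If $G(Y_1)$ is decidable within $G(Y_1)\cup G(Y_2)$, the theorem excludes Borel–Turing computable approximations with error $\alpha<\kappa/2$. If $Y_1$ is decidable within $Y_1\cup Y_2$, it excludes Banach–Mazur computable ones.

The link between discontinuity and non-computability goes back to Mazur [2]; see also [3]. Bastounis, Hansen and Vlačić [4] use pairs of convergent input sequences to bound approximation thresholds, including thresholds for randomized algorithms. Boche, Schaefer and Poor [5] treat capacity-achieving distributions.

Some sequential problems have been classified exactly. Brattka and Gherardi [6] show that choosing between $y\le0$ and $y\ge0$ along a sequence is equivalent to weak Kőnig's lemma. They also describe the problems below this one by upper semi-computable compact-valued selectors. Dorais, Hirst and Shafer [7] classify sequential dichotomy and trichotomy in reverse mathematics. We know of no earlier classification that covers all semialgebraic approximation problems.

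Our geometric arguments draw on ideas from o-minimality. Lemma 4 below is an elementary semialgebraic counterpart of the Marker–Steinhorn theorem [8] and of the curve constructions in [9]. Lemma 5 was suggested by the $(p,q)$-theorem and its definable versions [10, 11].

### 1.4 Our Contributions

Theorem 1 contains the main theorem of [1]. It needs no decidability hypothesis, allows any finite number of approaches to $y_*$, and shows that beating the resulting bound requires an oracle of PA degree. Its proof adapts the diagonal method of [2, 4, 6].

Our main result is Theorem 2. For a semialgebraic problem it identifies radii $r_0\ge r_1\ge r_2$ such that the optimal error is as follows. The classes DNC and PA are recalled in Section 2.2.

| Oracle $A$ | $\operatorname{err}(A)$ |
|---|---|
| not DNC, for example computable | $r_0$ |
| DNC but not PA, as almost every oracle is | $r_1$ |
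| PA, but does not compute the halting set | $r_2$ |
| computes the halting set | $0$ |

No compactness, convexity or continuity is assumed. The four values can all be different.

### 1.5 Impact of Our Results

- *Exact constants.* For a semialgebraic optimizer $G$ with values in a closed convex set, $r_0$ is the optimal replacement for $\kappa/2$ in the model of [1]. Quantifier elimination calculates it.
- *Random bits.* Randomness lowers the optimal error from $r_0$ to exactly $r_1$. It gives no gain for convex problems, but it can for non-convex ones.
- *No intermediate difficulty.* Except possibly at three tolerances, a semialgebraic approximation problem is solved either without an oracle, or by exactly the DNC oracles, the PA oracles, or the oracles computing the halting set.

### 1.6 Outline

Section 2 collects definitions and standard facts. Sections 3 and 4 state the results and applications, and Section 5 lists open questions. The proofs are in Sections 6 and 7.

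## 2 Introduction to Computability

### 2.1 Computable Sequences and Functions

A sequence $(x_e)_{e\in\mathbb N}$ in $\mathbb R^n$ is **$A$-computable** if a Turing machine with oracle $A$, given $e$ and $s$, outputs a rational point within $2^{-s}$ of $x_e$. It is **computable** if no oracle is needed. A point is computable if the corresponding constant sequence is.

A function on the computable points of $Y$ is **Banach–Mazur computable** if it maps computable sequences to computable sequences. It is **Borel–Turing computable** if one machine converts such rational approximations of any argument into approximations of the value. The second property implies the first.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and $B(y,\delta)$ for an open ball. A *rational ball* is an open ball with rational center and radius. Membership of a computable point in a rational ball is semi-decidable.

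### 2.2 Oracles

Let $(\varphi_e)$ be a standard list of the partial computable functions, and let $K=\{e:\varphi_e(e)\text{ halts}\}$.

**Definition 1.** A function $f:\mathbb N\to\mathbb N$ is **diagonally non-computable (DNC)** if $f(e)\ne\varphi_e(e)$ for all $e\in K$. An oracle is **DNC** if it computes such a function, and **PA** if it computes one with values in $\{0,1\}$.

An oracle that computes $K$ is PA, a PA oracle is DNC, and a DNC oracle is not computable. We use three further facts.

- **(O1)** An oracle that computes a DNC function with finite range is PA [13].
- **(O2)** Given uniformly effectively closed nonempty subsets of a cube, a PA oracle computes a sequence of points, one from each set. Likewise, given uniformly computably enumerable proper subsets of given finite sets, it chooses an element outside each subset [6, 14]. Here *effectively closed* means that the complement is a computably enumerable union of rational balls.
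- **(O3)** Some PA oracle does not compute $K$ [14]. For the fair-coin measure, almost every oracle is DNC [15] and not PA [14].

### 2.3 Semialgebraic Sets

A set is **semialgebraic** if it is a finite Boolean combination of polynomial sign conditions. It is **$\mathbb A$-semialgebraic** if the coefficients can be taken in the field $\mathbb A$ of real algebraic numbers. These terms apply to maps through their graphs. The following facts are standard [16, 17].

- **(S1) Tarski–Seidenberg.** First-order formulas over the ordered field $\mathbb R$ define semialgebraic sets, and quantifiers can be eliminated effectively. Sentences with algebraic parameters are decidable, and a true existential statement with algebraic parameters has algebraic witnesses. In particular, algebraic points are dense in every $\mathbb A$-semialgebraic set.
- **(S2) Choice.** A semialgebraic family of nonempty sets has a semialgebraic choice function.
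- **(S3) Cell decomposition.** The domain of a semialgebraic map has a finite semialgebraic partition on whose pieces the map is continuous. A semialgebraic subset of $\mathbb R^m\times\mathbb R$ with finite fibers is a finite union of graphs of continuous semialgebraic functions. A semialgebraic function of one variable is eventually monotone. For nonempty semialgebraic $C$ we have $\dim(\overline C\setminus C)<\dim C$. If $C\subset\mathbb R^m\times\mathbb R$, the points over which $C$ has an infinite fiber form a semialgebraic set of dimension less than $\dim C$.
- **(S4) Triangulation.** A compact semialgebraic set has a finite semialgebraic triangulation in which finitely many prescribed semialgebraic subsets are unions of open simplices.

In (S2) and (S3), $\mathbb A$-semialgebraic data give $\mathbb A$-semialgebraic results.

## 3 Main Results

A **problem** consists of nonempty sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, nonempty sets $S(y)\subset X$ for $y\in Y$, and a computable norm $\|\cdot\|$ on $\mathbb R^n$. Put
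$$d(x,y)=\inf_{x'\in S(y)}\|x-x'\|.$$
This function is $1$-Lipschitz in $x$.

**Definition 2.** For $\alpha\ge0$, an **$\alpha$-solution** of a sequence $(y_e)$ in $Y$ is a sequence $(x_e)$ in $X$ with $d(x_e,y_e)\le\alpha$ for all $e$. An oracle $A$ **attains $\alpha$** if every computable sequence in $Y$ has an $A$-computable $\alpha$-solution. The infimum of these $\alpha$ is $\operatorname{err}(A)\in[0,\infty]$.

The first theorem applies to arbitrary problems.

**Theorem 1 (General Criterion).** *Let $y_*\in Y$ be computable, with $S(y_*)$ bounded. For $0\le i<k$, let $(y^i_s)_s$ be a computable sequence in $Y$ converging to $y_*$. Put*
$$\rho=\inf_{x\in X}\ \max_{i<k}\ \liminf_{s\to\infty}d(x,y^i_s).$$
*There is a computable sequence in $Y$ such that, for every $\alpha<\rho$, each oracle computing an $\alpha$-solution of it is PA.*

*In particular, for $\alpha<\rho$ no Banach–Mazur computable $G^*$ with values in $X$ satisfies $d(G^*(y),y)\le\alpha$ at all computable $y\in Y$.*

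To recover [1, Theorem 1], take $S(y)=\{G(y)\}$. The computable functions of [1] take computable arguments, so $t_0$ is computable, and we may use the sequences $\gamma(t_0\pm2^{-s})$ for large $s$. By (1), every $x$ is at distance at least $\kappa/2$ from $G(Y_1)$ or from $G(Y_2)$. Thus $\rho\ge\kappa/2$. Section 6.1 also recovers the conclusions of [1] if $t_0$ is allowed to be an arbitrary real. Neither argument uses a decidability hypothesis.

Call a problem **semialgebraic** if $X$, $Y$, the norm and the graph of $S$ are $\mathbb A$-semialgebraic. By (S1), the graph of $Opt$ has this property whenever the objective and constraints do.

For $C\subset Y$, the best error of a single answer on $C$ is
$$\operatorname{rad}(C)=\inf_{x\in X}\sup_{y\in C}d(x,y),\qquad\operatorname{rad}(\varnothing)=0.$$
A **path to $y$** is a semialgebraic map $\eta:[1,\infty)\to Y$ with $\eta(t)\to y$ as $t\to\infty$. Constant paths are allowed. By (S3), the limit $d(x,\eta)=\lim_{t\to\infty}d(x,\eta(t))$ exists in $[0,\infty]$.

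**Definition 3.** The three radii of a semialgebraic problem are
$$
\begin{aligned}
r_0&=\sup_{y\in Y}\ \inf_{\delta>0}\ \operatorname{rad}\big(Y\cap B(y,\delta)\big),\\
r_1&=\sup_{y\in Y}\ \sup_{(\eta_i)}\ \inf_{x\in X}\ \max_i\ d(x,\eta_i),\\
r_2&=\sup_{y\in Y}\ \inf_{\delta>0}\ \inf_{(C_i)}\ \max_i\ \operatorname{rad}\big(C_i\cap Y\cap B(y,\delta)\big).
\end{aligned}
$$
Here $(\eta_i)$ ranges over nonempty finite families of paths to $y$, and $(C_i)$ ranges over finite covers of $Y\cap B(y,\delta)$ by closed semialgebraic subsets of $\mathbb R^m$.

Thus $r_0$ asks for one answer on a whole neighborhood, and $r_1$ for one answer along finitely many paths. The radius $r_2$ permits a different answer on each of finitely many closed pieces.

**Theorem 2 (Main Theorem).** *For every semialgebraic problem the following hold.*

1. *For every oracle $A$,*
$$
\operatorname{err}(A)=
\begin{cases}
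r_0&\text{if $A$ is not DNC},\\
r_1&\text{if $A$ is DNC and not PA},\\
r_2&\text{if $A$ is PA and does not compute $K$},\\
0&\text{if $A$ computes $K$}.
\end{cases}
$$
2. *Each lower bound is witnessed by one computable sequence, independent of $A$. If $\alpha<r_0$, there is a computable sequence in $Y$ such that every oracle computing an $\alpha$-solution of it is DNC. The same holds for $\alpha<r_1$ with "is PA", and for $\alpha<r_2$ with "computes $K$".*
3. *We have $r_0\ge r_1\ge r_2$. Each radius lies in $\mathbb A\cup\{\infty\}$ and can be calculated exactly from formulas defining the problem.*

Some restriction on the problem is necessary. For any $D\subset\mathbb N$, take $Y=\mathbb N$, $X=\mathbb R$ and $S(y)=\{\mathbf 1_D(y)\}$. Then $\operatorname{err}(A)$ is $0$ if $A$ computes $D$, and $1/2$ otherwise.

**Corollary 1.** *Consider a semialgebraic problem.*

1. *Almost every oracle has error $r_1$. For $\alpha<r_1$ there is a computable sequence for which every randomized machine produces an $\alpha$-solution with probability zero.*
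2. *If every $S(y)$ is bounded, then $r_0=r_1$, and this is the supremum of the constants $\rho$ in Theorem 1.*
3. *If $X$ is closed and convex and every $S(y)$ is convex, then $r_0=r_1$. Moreover, $r_0$ is the infimum of the uniform errors of Borel–Turing computable approximations, and also of Banach–Mazur computable approximations.*

For $S(y)=\{G(y)\}$ with $G$ semialgebraic over $\mathbb A$ and $X$ closed and convex, the last two parts show that Theorem 1 yields the best possible constant.

## 4 Applications

### 4.1 Separating the Four Levels

**Theorem 3.** *For all real algebraic $a\ge b\ge c\ge0$, some semialgebraic optimization problem with $X=\mathbb R$ has $(r_0,r_1,r_2)=(a,b,c)$.*

The gap between $r_0$ and $r_1$ already appears for the hinge loss
$$\min_{x\in\mathbb R}\ \max\{0,\ a|y_2|-|y_2x-y_1|\},\qquad y\in[-1,1]^2.\tag{2}$$
For $0<\alpha<a$, the oracles attaining $\alpha$ for this problem are exactly the DNC oracles.

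### 4.2 Neural Networks and Linear Programs

For these problems, [1] states non-approximability below $4$ for one network architecture, and below $1/2$ for linear programs. In both cases we let $Y$ consist of all data for which an optimizer exists.

**Theorem 4.** *Consider either linear programs of a fixed size, or squared-loss training of the weights of $v\mapsto\sum_i\operatorname{ReLU}(\langle w_i,v\rangle)$ with fixed width, input dimension and sample size. Then $\operatorname{err}(A)=0$ if $A$ computes $K$, and $\operatorname{err}(A)=\infty$ otherwise.*

### 4.3 Financial Mathematics

In this subsection and the next, $X$ is the probability simplex in $\mathbb R^n$ with the $\ell^1$ norm. The objectives involve logarithms, so we use Theorem 1.

A market consists of a fixed number $N$ of return vectors $v_j\in(0,\infty)^n$ and their probabilities $p_j>0$. A log-optimal portfolio maximizes $\sum_jp_j\log\langle x,v_j\rangle$ over $X$.

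**Theorem 5 (Log-Optimal Portfolio).** *For $n\ge2$, we have $\operatorname{err}(A)=2-2/n$ if $A$ is not PA, and $\operatorname{err}(A)=0$ otherwise.*

The bound in [1] is $1$ for every $n$. The value $2-2/n$ is attained by the uniform portfolio, which ignores the market.

### 4.4 Information Theory

**Theorem 6 (Optimal Input Distribution).** *Consider the capacity-achieving input distributions of discrete memoryless channels with $n\ge3$ inputs and a fixed number $N\ge2$ of outputs. Then $\operatorname{err}(A)=2-4/n$ if $A$ is not PA, and $\operatorname{err}(A)=0$ otherwise.*

Again the uniform distribution attains the bound. For $n=3$, the exact value $2/3$ is smaller than the constant $1$ stated in [1, Theorem 4]. The two optimizers used there have $\ell^1$ distance $1$, so that construction supports the constant $1/2$.

## 5 Future Work

- *Threshold tolerances.* Theorem 2 does not decide which oracles attain $\alpha$ when $\alpha\in\{0,r_0,r_1,r_2\}$. We do not know whether further classes of oracles occur there.
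- *Other objectives.* It would be useful to extend Theorem 2 to formulas involving $\exp$ and $\log$. Our proof relies on decidability and on degree bounds for polynomials.

## 6 Proofs of the Main Results

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $k\ge2$, let $y_*\in Y$ be computable, and let $(y^i_s)_s$, $i<k$, be computable sequences in $Y$ with $|y^i_s-y_*|\le2^{-s}$. Define*
$$y_e=\begin{cases}y^i_s&\text{if $\varphi_e(e)$ halts after exactly $s$ steps with value $i<k$},\\ y_*&\text{otherwise.}\end{cases}$$
*This sequence is computable. Let $(x_e)$ be an $\alpha$-solution of it. Suppose that an $A$-computable procedure terminates on every $e\notin K$, and that whenever it terminates it returns $i<k$ and $s_0$ with*
$$d(x_e,y^i_s)>\alpha\quad\text{for all }s\ge s_0.\tag{3}$$
*Then $A$ is PA.*

*Proof.* If $\varphi_e(e)$ has not halted after $s$ steps, then $|y_e-y_*|\le2^{-s}$. If it has halted, we know which point $y_e$ is. Hence $(y_e)$ is computable.

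Run the procedure in parallel with $\varphi_e(e)$. If the procedure returns $(i,s_0)$, continue the latter computation up to step $s_0$. If we see $\varphi_e(e)$ halt, output an element of $\{0,1\}$ different from its value. Otherwise output $i$. In that case $\varphi_e(e)=i$ is impossible, because it would give $y_e=y^i_s$ with $s>s_0$, contrary to (3). So $A$ computes a DNC function with finite range, and (O1) applies. ∎

*Proof of Theorem 1.* Repeating a sequence if necessary, assume $k\ge2$. Since $y_*$ is computable, we can pass to computable subsequences with $|y^i_s-y_*|\le2^{-s}$. This does not decrease $\rho$. Take the sequence $(y_e)$ of Lemma 1, and let $(x_e)$ be an $A$-computable $\alpha$-solution with $\alpha<\rho$.

Choose a rational $\varepsilon>0$ with $\alpha+2\varepsilon<\rho$. The set $X_*=\{x\in X:d(x,y_*)\le\alpha\}$ is bounded. Cover it by finitely many open $\|\cdot\|$-balls $B_l$ with rational centers and radius $\varepsilon$, each containing a point $p_l\in X$. For each $l$, fix $i_l$ and $s_l$ such that $d(p_l,y^{i_l}_s)>\alpha+2\varepsilon$ for all $s\ge s_l$.

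The balls and the pairs $(i_l,s_l)$ form a finite table. On input $e$, search for $l$ with $x_e\in B_l$ and return $(i_l,s_l)$. Then (3) holds, since $\|x_e-p_l\|<2\varepsilon$. If $e\notin K$, then $x_e\in X_*$ and the search terminates. Lemma 1 shows that $A$ is PA.

A Banach–Mazur computable $G^*$ with error at most $\alpha$ would give the computable $\alpha$-solution $(G^*(y_e))$, which is impossible. ∎

**Remark.** Suppose that, in the setting of [1], $t_0$ is an arbitrary real. Let $G^*$ be Banach–Mazur computable with error $\alpha<\kappa/2$, and choose a rational $0<\delta<\kappa/2-\alpha$. By (1), $G^*(y_*)$ is at distance greater than $\delta$ from $G^*(Y_1)$ or from $G^*(Y_2)$. Searching through the points $\gamma(t)$ with rational $t$ therefore gives a computable sequence $y_s\to y_*$ with $\|G^*(y_s)-G^*(y_*)\|>\delta$. Apply Theorem 1 to $S(y)=\{G^*(y)\}$, using this sequence and the constant sequence. We get $\rho\ge\delta/2>0$, a contradiction.

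For the rest of Section 6 the problem is semialgebraic. We write $X_{\mathbb A}=X\cap\mathbb A^n$. By (S1), this set can be listed effectively and is dense in $X$. Hence an oracle that computes a sequence in $X$ can find points of $X_{\mathbb A}$ within any prescribed positive rational distance of its terms.

### 6.2 The Lower Bounds $r_0$ and $r_1$

Let $\alpha<\beta<r_0$ with $\beta$ rational. There is $y_*\in Y$ such that
$$\forall\delta>0\ \ \forall x\in X\ \ \exists y\in Y\cap B(y_*,\delta):\quad d(x,y)>\beta.\tag{4}$$
By (S1), we can take $y_*$ algebraic. List $X_{\mathbb A}$ as $c_0,c_1,\dots$, allowing repetitions.

If $\varphi_e(e)$ halts after exactly $s$ steps with value $i$, let $y_e$ be the first algebraic point of $Y\cap B(y_*,2^{-s})$ with $d(c_i,y_e)>\beta$. If it does not halt, let $y_e=y_*$. This is a computable sequence. From an $\alpha$-solution we can compute $f(e)$ with $d(c_{f(e)},y_e)<\beta$. Then $f$ is DNC, which proves the first assertion of Theorem 2(2).

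Next let $\alpha<\beta<r_1$ with $\beta$ rational. There are $y_*\in Y$ and paths $\eta_i$ to $y_*$, $i<k$, with $k\ge2$ and
$$\forall x\in X\ \ \exists i<k\ \ \exists T\ \ \forall t\ge T:\quad d(x,\eta_i(t))>\beta.\tag{5}$$
Fix the form of the formulas defining the paths. The assertion that they define paths to $y_*$ satisfying (5) is first-order in $y_*$ and their coefficients. By (S1), we may take all these numbers algebraic.

Choose computable integers $t_s\ge s+1$ such that $y^i_s=\eta_i(t_s)$ is within $2^{-s}$ of $y_*$ for every $i$. Form the sequence of Lemma 1. Given an $A$-computable $\alpha$-solution and an index $e$, find $c\in X_{\mathbb A}$ with $\|c-x_e\|<\beta-\alpha$. By (S1), we can search for $i$ and an integer $T$ as in (5) for $x=c$. The pair $(i,T)$ satisfies (3), so $A$ is PA. This proves the second assertion.

### 6.3 The Lower Bound $r_2$

Here an instance may have to move several times. We first show that excluding even one possibility for the number of moves computes $K$. This is an elementary relative of Kummer's cardinality theorem [12].

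Let $h(n_1,\dots,n_m)$ be the largest $j\in\{0,\dots,m\}$ such that $n_1,\dots,n_j\in K$.

**Lemma 2.** *If $A$ computes $g:\mathbb N^m\to\{0,\dots,m\}$ with $g\ne h$ at every argument, then $A$ computes $K$.*

*Proof.* We use induction on $m$. For $m=0$ no such $g$ exists. Let $m\ge1$.

Suppose that some $\mathbf n\in\mathbb N^{m-1}$ satisfies $g(e,\mathbf n)=0$ for all $e\in K$. For $e\notin K$ we have $h(e,\mathbf n)=0$, and hence $g(e,\mathbf n)\ne0$. So $A$ decides $K$.

Otherwise, for each $\mathbf n$ we can search for $e\in K$ with $g(e,\mathbf n)\ne0$. Since $h(e,\mathbf n)=1+h(\mathbf n)$, the number $g(e,\mathbf n)-1$ differs from $h(\mathbf n)$. Apply the induction hypothesis. ∎

For $y\in Y$ and reals $\beta,\theta$, let $\mathrm{Flag}(y,\beta,\theta)$ be the following first-order statement.

> For all $R,\delta>0$ there are $z_0,\dots,z_m\in Y$ with two properties.
>
> (F1) The sets $X_j=\{x\in X:\|x\|\le R,\ d(x,z_j)>\theta\}$ cover $\{x\in X:\|x\|\le R\}$.
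>
> (F2) Put $H_j=\{y'\in Y:d(x,y')>\beta\text{ for all }x\in X_j\}$, $F_m=H_m$, and $F_j=H_j\cap\overline{F_{j+1}}$ for $j<m$. Then $F_0$ meets $B(y,\delta)$.

The statement remains true when $\beta$ is decreased.

**Lemma 3.**

1. *If $0\le\beta<r_2$, then $\mathrm{Flag}(y,\beta,\theta)$ holds for some $y$ and $\theta$.*
2. *If it holds for some $y$ and $\theta$, and $0\le\alpha<\beta$, then there is a computable sequence in $Y$ such that every oracle computing an $\alpha$-solution of it computes $K$.*

*Proof.* (1) Choose $\varepsilon>0$ with $\beta+3\varepsilon<r_2$, and put $\theta=\beta+2\varepsilon$. Choose $y$ at which the infimum in the definition of $r_2$ exceeds $\beta+3\varepsilon$.

Given $R$ and $\delta$, put $V=Y\cap B(y,\delta)$. Take a finite $D\subset X$ such that each $x\in X$ with $\|x\|\le R$ is within $\varepsilon$ of a point of $D$. By (S4), triangulate $\overline V$ compatibly with $V$ and with the sets
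$$\{y'\in V:d(c,y')>\beta+\varepsilon\},\qquad\{y'\in V:d(c,y')>\beta+3\varepsilon\}\qquad(c\in D).$$

The closed simplices of the barycentric subdivision cover $V$. One of them, $C$, therefore satisfies $\operatorname{rad}(C\cap V)>\beta+3\varepsilon$. The open simplices of the original triangulation that meet $C$ form a chain under the face relation. There are at most $m+1$ of them. List those contained in $V$ as $\sigma_0,\dots,\sigma_m$, repeating the last if necessary, so that $\sigma_j\subset\overline{\sigma_{j+1}}$. Pick $z_j\in\sigma_j$.

Let $x\in X$ with $\|x\|\le R$, and let $c\in D$ be within $\varepsilon$ of $x$. The inequality $d(c,\cdot)>\beta+3\varepsilon$ holds at some point of $C\cap V$, hence throughout some $\sigma_j$. Thus $d(x,z_j)>\theta$, which gives (F1).

Now let $x\in X_j$, again with $c\in D$ within $\varepsilon$ of $x$. Then $d(c,\cdot)>\beta+\varepsilon$ at $z_j$, hence throughout $\sigma_j$. So $d(x,\cdot)>\beta$ on $\sigma_j$, and $\sigma_j\subset H_j$. Downward induction gives $\sigma_j\subset F_j$. Since $\sigma_0\subset V$, (F2) follows.

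(2) Decrease $\beta$ to a rational number that is still above $\alpha$. By (S1), take $y$ and $\theta$ algebraic. For each integer $s\ge1$, find by search algebraic witnesses $z_j$ for $R=s$ and $\delta=2^{-s}$. Denote the resulting sets by $X_j^s$, $H_j^s$ and $F_j^s$. Fix an enumeration of $K$ in stages $1,2,\dots$, and let $s(e)$ be the stage at which $e\in K$ appears.

For $e\in\mathbb N$ and $\mathbf n=(n_1,\dots,n_m)$, move a point as follows.

- Start at $y$. If $e$ appears in $K$ at stage $s$, move to an algebraic point of $F_0^s$ at distance less than $2^{-s}$.
- After the move to $F_j^s$ with $j<m$, wait for the first later stage $t$ by which $n_{j+1}$ has appeared in $K$. Then move to an algebraic point of $F_{j+1}^s$ at distance less than $2^{-t}$.

These points exist by (F2), the inclusion $F_j^s\subset\overline{F_{j+1}^s}$ and (S1), and they can be found by search. There are at most $m+1$ moves, so the final position $y(e,\mathbf n)$ lies in $Y$. It is within $2^{-t}$ of the position after stage $t$. Hence the points $y(e,\mathbf n)$ form a computable sequence. For $e\in K$,
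$$y(e,\mathbf n)\in H^{s(e)}_{h(\mathbf n)}.\tag{6}$$

Suppose that $A$ computes an $\alpha$-solution but does not compute $K$. Then $A$ computes points $c(e,\mathbf n)\in X_{\mathbb A}$ with $d(c(e,\mathbf n),y(e,\mathbf n))<\beta$. For every $\mathbf n$ there is $e\in K$ with $\|c(e,\mathbf n)\|\le s(e)$. Otherwise, for that $\mathbf n$, these norms would bound all enumeration times, and $A$ would decide $K$.

Given $\mathbf n$, use $A$ to find such an $e$. By (F1), find $j$ with $c(e,\mathbf n)\in X_j^{s(e)}$. By (6) and the definition of $H_j^s$, we have $j\ne h(\mathbf n)$. Lemma 2 now shows that $A$ computes $K$, a contradiction. ∎

This completes the proof of Theorem 2(2).

### 6.4 The Upper Bounds $r_0$, $r_2$ and $0$

Let $r_2<\beta<\alpha$ with $\beta$ rational. Every $y\in Y$ lies in a rational ball $U$ for which there are closed semialgebraic sets $C_1,\dots,C_k$ covering $Y\cap U$ and points $c_i\in X$ with
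$$d(c_i,\cdot)\le\beta\quad\text{on }C_i\cap Y\cap U.$$
Once $U$ and the form of the defining formulas are fixed, these requirements are first-order in the coefficients and the $c_i$. By (S1), all data can be taken algebraic, and the requirements are decidable.

For each term $y_e$ of a computable sequence, search for such data with $y_e\in U$. The set $\{i:y_e\notin C_i\}$ is a proper subset of $\{1,\dots,k\}$. It can be enumerated by searching for rational balls that contain $y_e$ and miss $C_i$. By (O2), a PA oracle chooses $i$ with $y_e\in C_i$, and we output $c_i$. Thus every PA oracle attains every $\alpha>r_2$.

If $r_0<\beta<\alpha$, the same search succeeds with $k=1$ and $C_1=\mathbb R^m$. No oracle is needed.

Finally, $K$ decides the sign at $y_e$ of any polynomial with algebraic coefficients, uniformly in $e$. Given a rational $\beta>0$, it can therefore search for $c\in X_{\mathbb A}$ with $d(c,y_e)<\beta$. Hence $K$ attains every positive error.

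### 6.5 The Upper Bound $r_1$

We will produce a list of candidate answers in which only boundedly many are wrong, and use a DNC function to avoid them. The candidates lie on a curve, which the next two lemmas construct.

**Lemma 4.** *Let $W\subset\mathbb R^N$ be nonempty and $\mathbb A$-semialgebraic. Let $\mathcal P$ be the space of real polynomials on $\mathbb R^N$ of degree at most $\Delta$. There are an $\mathbb A$-semialgebraic set $\Lambda_W$ and an $\mathbb A$-semialgebraic map $\Lambda_W\times[1,\infty)\to W$, $(L,t)\mapsto w_L(t)$, with the following properties.*

1. *Each $L$ is a list $(\ell_1,\dots,\ell_r)$ of linear functionals on $\mathcal P$. For $Q\in\mathcal P$ and all large $t$, the sign of $Q(w_L(t))$ is that of the first nonzero $\ell_i(Q)$, or zero if there is none.*
2. *For every ultrafilter $\mathcal U$ on $W$ there is $L\in\Lambda_W$ such that, for every $Q\in\mathcal P$, this eventual sign equals the sign of $Q$ on a set belonging to $\mathcal U$.*

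*Proof.* Let $\mathrm{ev}_w\in\mathcal P^*$ be evaluation at $w$. Say that $w$ *follows* $L=(\ell_1,\dots,\ell_r)$ *at scale $t$* if
$$\mathrm{ev}_w=\sum_{i=1}^r\lambda_i\ell_i,\qquad\text{with all }\lambda_i>0\text{ and }\lambda_i\ge t\lambda_{i+1}\text{ for }i<r.$$
For fixed $L$ and $Q$ and sufficiently large $t$, every such $w$ gives $Q$ the sign described in (1), because the first nonzero term dominates.

Let $\Lambda_W$ consist of the lists of length at most $\dim\mathcal P$ that are followed at every scale $t\ge1$ by some point of $W$. This is a first-order condition. Use (S2) to choose such a point $w_L(t)$. This proves (1).

For (2), fix an inner product on $\mathcal P^*$ and put $v_1(w)=\mathrm{ev}_w\ne0$. As long as $v_i\ne0$ on a set in $\mathcal U$, define
$$\ell_i=\lim_{\mathcal U}\frac{v_i}{|v_i|},\qquad\lambda_i=\langle v_i,\ell_i\rangle,\qquad v_{i+1}=v_i-\lambda_i\ell_i.$$
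The $\ell_i$ are orthonormal. So for some $r\le\dim\mathcal P$, the function $v_{r+1}$ vanishes on a set in $\mathcal U$. Along $\mathcal U$ we have $\lambda_i/|v_i|\to1$ and $|v_{i+1}|/|v_i|\to0$. Consequently, for every $t$, the points following $L=(\ell_1,\dots,\ell_r)$ at scale $t$ form a set in $\mathcal U$. Thus $L\in\Lambda_W$, and (2) holds. ∎

Describe $\{(x,y,b)\in X\times Y\times\mathbb R:d(x,y)>b\}$ by sign conditions on finitely many polynomials $Q(x,y,b)$. Let $\Delta\ge1$ bound their degrees. Apply Lemma 4 with this $\Delta$ to $X$ and to $Y$. Write $\xi_L$, $L\in\Lambda_X$, and $\eta_M$, $M\in\Lambda_Y$, for the resulting curves.

Let $\mathrm{Esc}(y,\beta)$ be the first-order statement
$$\exists L\in\Lambda_X\ \ \forall t\ge1\ \ \exists t'>t\ \ \forall y'\in Y\cap B(y,1/t')\ \ \exists u\in[t,t']:\quad d(\xi_L(u),y')\le\beta.$$

**Lemma 5.** *If $\beta>r_1$, then $\mathrm{Esc}(y,\beta)$ holds for all $y\in Y$.*

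*Proof.* Fix $y$. For each $M$ such that $\eta_M$ is a path to $y$, put
$$E_M=\{x\in X:d(x,\eta_M(t))>\beta\text{ for all large }t\}.$$
Write $M=(\ell_1,\dots,\ell_r)$. By Lemma 4(1), membership in $E_M$ is determined by the signs of the finitely many polynomials $x\mapsto\ell_i(Q(x,\cdot,\beta))$. These have degree at most $\Delta$.

No finite family of the sets $E_M$ covers $X$, since that would imply $r_1\ge\beta$. Hence some ultrafilter on $X$ contains all their complements. Lemma 4(2) gives a single $L$ such that, for every one of these $M$,
$$\xi_L(u)\notin E_M\quad\text{for all large }u.\tag{7}$$

Suppose that $L$ does not witness $\mathrm{Esc}(y,\beta)$. Then there is $t\ge1$ such that, for every integer $k>t$, some $y_k\in Y\cap B(y,1/k)$ satisfies
$$d(\xi_L(u),y_k)>\beta\quad\text{for all }u\in[t,k].$$
Push a nonprincipal ultrafilter on these integers forward by $k\mapsto y_k$. Let $M\in\Lambda_Y$ be given by Lemma 4(2). Applying that lemma to polynomials of degree one shows $\eta_M\to y$. Applying it to the polynomials $Q(\xi_L(u),\cdot,\beta)$ shows $\xi_L(u)\in E_M$ for every $u\ge t$. This contradicts (7). ∎

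**Lemma 6.** *If $\mathrm{Esc}(y,\beta)$ holds for all $y\in Y$, then every DNC oracle attains every $\alpha>\beta$.*

*Proof.* Increasing $\beta$ slightly, assume it is rational. Fix a rational $\varepsilon>0$ with $\beta+\varepsilon\le\alpha$.

*Step 1: a stratification.* By (S2), there are $\mathbb A$-semialgebraic maps $\xi:Y\times[1,\infty)\to X$ and $\tau:Y\times[1,\infty)\to\mathbb R$ with $\tau(z,t)>t$ such that, for $y,z\in Y$,
$$|y-z|<\frac1{\tau(z,t)}\quad\Longrightarrow\quad\exists u\in[t,\tau(z,t)]:\ d(\xi(z,u),y)\le\beta.\tag{8}$$

We construct $\mathbb A$-semialgebraic sets
$$Y=Z_0\supset Z_1\supset\dots\supset Z_J\supsetneq Z_{J+1}=\varnothing,$$
all closed in $Y$, with the following property. For $z\in Z_j\setminus Z_{j+1}$, the restriction of $(\xi,\tau)$ to $Z_j\times[1,\infty)$ is continuous at $(z,t)$ for all but finitely many $t$.

Given nonempty $Z_j$, partition $Z_j\times[1,\infty)$ into finitely many pieces $C$ on which $(\xi,\tau)$ is continuous. The discontinuities of the restriction lie in the sets $\overline C\setminus C$. By (S3), they form a set of dimension at most $\dim Z_j$. The points $z$ over which this set has an infinite fiber thus form a set of dimension less than $\dim Z_j$. Let $Z_{j+1}$ be its closure in $Y$. Dimensions decrease, so the construction ends.

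Since $Z_j$ is closed in $Y$, (S2) gives an $\mathbb A$-semialgebraic map $\pi_j:Y\to Z_j$ with $|y-\pi_j(y)|\le2\operatorname{dist}(y,Z_j)$. Put $\xi_j(y,t)=\xi(\pi_j(y),t)$.

*Step 2: candidate answers.* A *$j$-certificate* is a tuple $(U,t,t',c)$ consisting of a rational ball $U$, integers $1\le t<t'$ and a point $c\in X_{\mathbb A}$, such that every $y'\in Y\cap U$ satisfies
$$\|\xi_j(y',t)-c\|<\varepsilon\qquad\text{and}\qquad\exists u\in[t,t']:\ d(\xi_j(y',u),y')\le\beta.\tag{9}$$
By (S1), being a $j$-certificate is decidable.

If $y\in Z_j\setminus Z_{j+1}$, there are $j$-certificates with $y\in U$ for all large integers $t$. Indeed, as $y'\to y$ in $Y$, we have $\pi_j(y')\to y$. For large fixed $t$, Step 1 gives
$$\xi_j(y',t)\to\xi(y,t),\qquad\tau(\pi_j(y'),t)\to\tau(y,t).$$
Take $t'>\tau(y,t)$ and $c$ within $\varepsilon/2$ of $\xi(y,t)$. Then (8), with $z=\pi_j(y')$, yields (9) on a sufficiently small ball.

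Now let $y=y_e$ be a term of a computable sequence in $Y$. For each $j$, search successively for $j$-certificates
$$(U_i,t_i,t_i',c_i),\quad i=0,1,\dots,\qquad\text{with }y\in U_i\text{ and }t_{i+1}>t_i'+2.$$
This search is deterministic, uses no oracle, and is uniform in $e$. It may stall, but it produces infinitely many certificates if $y\in Z_j\setminus Z_{j+1}$. Call $i$ *wrong* if the $i$th certificate is found and $d(c_i,y)>\alpha$.

*Step 3: listing the wrong indices.* Put
$$T_j(y)=\{u\ge1:d(\xi_j(y,u),y)>\beta\}.$$
Each $T_j(y)$ has finite boundary. By (S3), the set $\{(y,u):y\in Y,\ u\in\partial T_j(y)\}$ is the union of the graphs of continuous $\mathbb A$-semialgebraic functions $b_l:W_l\to\mathbb R$, $l=1,\dots,\nu$. These depend on $j$, but not on $e$. Allowing an empty domain, assume $\nu\ge1$.

For each $l$, define a computation $\psi_l$ without an oracle. It searches for a rational ball $U\ni y$ and a rational $q$ such that $|b_l-q|<1$ on $W_l\cap U$. It keeps the first $q$ found. It then waits for a certificate with $q\in[t_i-1,t_i'+1]$ and outputs $i$. These intervals are pairwise disjoint, so at most one index qualifies.

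Every wrong index is the output of some $\psi_l$. To see this, let $i$ be wrong. The first part of (9) gives $t_i\in T_j(y)$. The second part gives a point of $[t_i,t_i']$ outside $T_j(y)$. So this interval contains a boundary point $b_l(y)$, for some $l$ with $y\in W_l$. By continuity of $b_l$, the first search of $\psi_l$ succeeds. Its result satisfies $|q-b_l(y)|<1$, and therefore $\psi_l$ outputs $i$.

*Step 4: avoiding the wrong indices.* We use the standard way in which a DNC function $f$ avoids a bounded number of values. Fix a computable bijection $\langle\cdot\rangle:\mathbb N^\nu\to\mathbb N$. Compute indices $e_l$ such that $\varphi_{e_l}(e_l)$ is the $l$th component of the output of $\psi_l$, if there is an output. Then
$$i_j=\langle f(e_1),\dots,f(e_\nu)\rangle$$
differs from every such output. Hence $i_j$ is not wrong.

*Step 5: the algorithm.* Perform rounds $j=J,J-1,\dots,0$. At the start of round $j$ we know that $y\notin Z_{j+1}$. Use the oracle to compute $i_j$, and run two searches in parallel:

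- the search for the $j$-certificate with index $i_j$;
- a search for a rational ball that contains $y$ and misses $Z_j$.

The first terminates if $y\in Z_j$. The second terminates otherwise, since $Z_j$ is closed in $Y$. If the first search finishes first, output $c_{i_j}$, which has error at most $\alpha$ by Step 4. Otherwise proceed to round $j-1$. In round $0$ the second search cannot succeed, so an answer is always produced. ∎

### 6.6 Conclusion of the Proof of Theorem 2

Sections 6.2 and 6.3 prove part (2), and with it the lower bounds in part (1). Sections 6.4 and 6.5 prove the matching upper bounds.

All four classes of oracles are nonempty by (O3). The upper bound $r_0$ holds for every oracle, and the upper bound $r_1$ holds for every DNC oracle. Hence $r_0\ge r_1\ge r_2$.

The definition of $r_0$ is first-order. For the other radii we claim
$$r_1=\inf\{\beta\ge0:\forall y\in Y\ \mathrm{Esc}(y,\beta)\},$$
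$$r_2=\sup\big(\{0\}\cup\{\beta>0:\exists y\in Y\ \exists\theta\ \mathrm{Flag}(y,\beta,\theta)\}\big).$$

Lemma 5 shows that the infimum is at most $r_1$. If it were smaller, Lemma 6 would contradict part (1) for a DNC oracle that is not PA. Lemma 3(1) shows that the supremum is at least $r_2$. If it were larger, Lemma 3(2) would contradict part (1) for a PA oracle that does not compute $K$.

These formulas can be obtained effectively from the problem. Quantifier elimination provides $\Delta$, and formulas for the choice functions of Lemma 4 can be found by search and verified by (S1). A final quantifier elimination gives each radius as an algebraic number or as $\infty$. ∎

### 6.7 Proof of Corollary 1

(1) Regard the random bits as an oracle, and combine Theorem 2 with (O3).

(2) Let $0<\beta<r_0$, and take $y_*$ as in (4). By (S2), each $x\in X$ has a path $\eta_x$ to $y_*$ with $d(x,\eta_x)\ge\beta$. Choose a finite $\varepsilon$-net in the bounded set $\{x\in X:d(x,y_*)\le\beta\}$. The paths of the net points, together with the constant path, show $r_1\ge\beta-\varepsilon$. Hence $r_1=r_0$.

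For each rational $\beta<r_1$, the sequences constructed from (5) have $\rho\ge\beta$. Conversely, Theorems 1 and 2 give $\rho\le r_0$ for every admissible family of sequences.

(3) Take $\beta$ and $y_*$ as in (4). For $t\ge1$, the compact convex sets
$$\{x\in X:\|x\|\le t,\ d(x,y)\le\beta\},\qquad y\in Y\cap B(y_*,1/t),$$
have empty intersection. By Helly's theorem, some $n+1$ of them have empty intersection. By (S2), their parameters can be chosen as paths $\eta_0(t),\dots,\eta_n(t)$. Then $\max_i d(x,\eta_i)\ge\beta$ for every $x\in X$. Hence $r_1=r_0$.

By Theorem 2, a Banach–Mazur computable approximation has error at least $r_0$. For the converse, let $\beta>r_0$ be rational. Enumerate all pairs $(U_i,c_i)$ of a rational ball and a point of $X_{\mathbb A}$ with $d(c_i,\cdot)\le\beta$ on $Y\cap U_i$. These balls cover $Y$. Put
$$\omega_i(y)=\frac{2^{-i}\min\{1,\operatorname{dist}(y,\mathbb R^m\setminus U_i)\}}{1+\|c_i\|},\qquad G^*(y)=\frac{\sum_i\omega_i(y)c_i}{\sum_i\omega_i(y)}.$$
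Both series converge effectively, and the denominator is positive on $Y$. So $G^*$ is Borel–Turing computable. Its values lie in $X$ because $X$ is closed and convex. Its error is at most $\beta$ because $d(\cdot,y)$ is convex and continuous. ∎

## 7 Proofs of Applications

### 7.1 Separating the Four Levels

*Proof of Theorem 3.* First maximize $x$ subject to $0\le x\le2c$ and $yx\le0$, where $y\in[0,1]$. The optimizer is $2c$ at $y=0$ and is $0$ elsewhere. The constant answer $c$ shows $r_0\le c$. In any finite closed cover of a neighborhood of $0$, some member contains both $0$ and a positive parameter of that neighborhood. So $r_2\ge c$, and the radii are $(c,c,c)$.

Next maximize $yx$ subject to $|x|\le b$, where $y\in[-1,1]$. The answer $0$ gives $r_0\le b$, and the paths $\pm1/t$ give $r_1\ge b$. The cover by $\{y\le0\}$ and $\{y\ge0\}$ gives $r_2=0$. The radii are $(b,b,0)$.

In problem (2), we have $d(x,y)=0$ if $y_2=0$, and otherwise
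$$d(x,y)=\max\{0,\ a-|x-y_1/y_2|\}.$$
Thus $d\le a$, with equality at $y=(x/t,1/t)$ for large $t$. Hence $r_0=a$. Along any path, either $y_2$ is eventually zero or $y_1/y_2$ has a limit in $[-\infty,\infty]$. So $d(\cdot,\eta)$ vanishes outside a bounded interval, and $r_1=0$. The radii are $(a,0,0)$.

Place the three parameter sets at positive distances from one another in $\mathbb R^2$. The radii of the combined problem are the componentwise maxima, namely $(a,b,c)$. ∎

### 7.2 Neural Networks and Linear Programs

*Proof of Theorem 4.* Both problems are semialgebraic, say for the Euclidean norm, and the conclusion does not depend on the norm. We define instances $y_\varepsilon$ for $\varepsilon\ge0$.

For linear programs, maximize $\varepsilon x_1$ subject to $\varepsilon^2x_1\le\varepsilon$, with all remaining coefficients zero. If $\varepsilon>0$, every optimizer has $x_1=1/\varepsilon$.

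For networks, let every sample have input $(\varepsilon^2,0,\dots,0)$ and label $\varepsilon$. If $\varepsilon>0$, the optimal loss is zero, and every optimizer satisfies $\sum_i\operatorname{ReLU}(w_{i,1})=1/\varepsilon$.

In both cases $y_\varepsilon\to y_0\in Y$, while $d(x,y_\varepsilon)\to\infty$ for each $x$. In a finite cover of a neighborhood of $y_0$, some member contains $y_\varepsilon$ for arbitrarily small $\varepsilon>0$. Hence $r_2=\infty$, and Theorem 2 applies. ∎

### 7.3 Financial Mathematics

*Proof of Theorem 5.* The objective is computable, and so is its maximum over the simplex. Along a computable sequence of markets, the sets of optimizers are therefore uniformly effectively closed. By (O2), a PA oracle computes exact optimizers.

Let $\mathbf e_i$ denote the vertices of $X$. The uniform portfolio is within $2-2/n$ of each vertex, and hence of every point of $X$. This gives the upper bound for all oracles.

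For the lower bound, let $y_*$ have $v_j=(j,\dots,j)$ and $p_j=1/N$ for $j=1,\dots,N$. Obtain $y^i_s$ by multiplying the returns of stock $i$ by $1+2^{-s}$. Its only optimizer is $\mathbf e_i$. For $x\in X$,
$$\max_i\|x-\mathbf e_i\|_1=2-2\min_i x_i\ge2-2/n.$$
Apply Theorem 1. ∎

### 7.4 Information Theory

*Proof of Theorem 6.* Mutual information is computable, so the assertion for PA oracles follows as in Section 7.3.

For the lower bound, use only two output symbols. Let $y_*$ be the channel in which each input produces the distribution $(\frac12,\frac12)$. For $i<j$ and $\delta=2^{-s-2}$, change the distributions of inputs $i$ and $j$ to $(\frac12+\delta,\frac12-\delta)$ and $(\frac12-\delta,\frac12+\delta)$.

The conditional output entropy is minimal exactly when $x_i+x_j=1$. The output entropy is maximal exactly when $x_i=x_j$. So the unique optimizer is $(\mathbf e_i+\mathbf e_j)/2$. Given $x\in X$, let $i,j$ index its two smallest coordinates. Then
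$$\|x-(\mathbf e_i+\mathbf e_j)/2\|_1\ge2(1-x_i-x_j)\ge2-4/n.$$
Theorem 1 gives the lower bound.

It remains to show that the uniform distribution is within $2-4/n$ of an optimizer of every channel. If the capacity $C$ is zero, the uniform distribution is itself optimal. Suppose $C>0$, and let $x$ be optimal with largest coordinate $x_1$. We claim that $x_1\le2/3$. For binary inputs, the sharper bound $1-1/e$ is due to Majani and Rumsey [18].

Assume $x_1>2/3$. Since $C>0$, we have $x_1<1$. Let $W_i$ be the output distribution of input $i$, and put
$$q=\sum_i x_iW_i,\qquad V=\frac1{1-x_1}\sum_{i\ne1}x_iW_i.$$
Write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. The optimality conditions state that $D(W_i\|q)=C$ whenever $x_i>0$ [19, Theorem 4.5.1]. By convexity,
$$D(V\|q)\le D(W_1\|q).\tag{10}$$

On the support of $q$, write $V=q(1+u)$. Then $W_1=q(1-\lambda u)$, where $\lambda=(1-x_1)/x_1<1/2$. The function $u$ is not identically zero, because $D(W_1\|q)>0$. With $\phi(v)=(1+v)\ln(1+v)-v$, we have
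$$D(V\|q)=\sum q\,\phi(u),\qquad D(W_1\|q)=\sum q\,\phi(-\lambda u).$$

We use three elementary bounds:

- $\phi(v)\le v^2$ for $v\ge-1$, since $\ln(1+v)\le v$;
- $\phi(v)\ge v^2/2$ for $-1\le v\le0$, since $\phi''\ge1$ there;
- $\phi(v)\ge v^2/(2+v)$ for $v\ge0$, since $\ln(1+v)\ge2v/(2+v)$.

Where $0\ne u\le2$, these give $\phi(-\lambda u)<u^2/4\le\phi(u)$. Where $u>2$, nonnegativity of $W_1$ gives $\lambda u\le1$, and so $\phi(-\lambda u)\le1<\phi(u)$. This contradicts (10) and proves the claim.

Now $1/n\le x_1\le2/3\le1-1/n$, so $\sum_i\min\{x_i,1/n\}\ge2/n$. The distance from $x$ to the uniform distribution is therefore
$$2-2\sum_i\min\{x_i,1/n\}\le2-4/n.\qquad∎$$
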